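\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assu}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\law}{\operatorname{Law}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}

\title{\Large A Nonlinear Baxter Inequality And Globally Optimal Forecast of Non-stationary Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

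\begin{document}
\maketitle

\begin{abstract}
Baxter's inequality and its non-stationary extensions show that the best \emph{linear} forecast of a short-memory time series needs only a few recent observations. We prove the corresponding statement for the best forecast of any kind. Consider a non-stationary and nonlinear signal with physical dependence measure $O(j^{-\tau})$, $\tau>1$, observed with an arbitrarily small fixed level of noise. Given the last $b$ observations, the rest of the past carries $O(b^{2-2\tau})$ information about the entire future, uniformly in time. The whole sample path is therefore within relative entropy $O(nb^{1-2\tau})$ of a nonlinear auto-regression of order $b$ with independent innovations. Both exponents are best possible, the threshold $\tau=1$ cannot be lowered, and exponential dependence gives exponential bounds. Only second moments are required, and the signal need not be Markov or mixing. For locally stationary series, a short nonlinear auto-regression is shown to be asymptotically optimal among all measurable forecasts. For bounded signals in Gaussian noise, an adaptive sieve forecast approaches this optimum from one realization. Uniform positive definiteness of the covariance, which suffices in the linear theory, is shown to be insufficient here.
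\end{abstract}

\section{Introduction}

A basic question in forecasting is how much of the past has to be kept. For linear forecasts of stationary series the answer is due to \cite{Baxter}: with short memory and a positive spectral density, an auto-regression (AR) of slowly growing order does nearly as well as the whole history. \cite{DZ19} removed stationarity. They considered nonlinear series whose physical dependence measure is $O(j^{-\tau})$ with $\tau>5$ and which are uniformly positive definite in covariance (UPDC). Such a series is close to a white-noise-driven AR process, and in the locally stationary case this yields a forecast that is asymptotically optimal among linear ones.

For a nonlinear series, however, the best linear forecast can be far from the best forecast. It also says little about quantiles, volatility or probabilities of future events. All of these are determined by the conditional law of the future given the past, and it is for this law that one would like a Baxter inequality. Covariance matrices do not determine it. Nor does weak dependence control it directly, since conditioning on the observations between two independent variables can make them perfectly dependent. Without stationarity, martingale convergence does not even give a qualitative answer.

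This paper makes three contributions. The first is a Baxter inequality for conditional laws. For a Gaussian series, UPDC says exactly that the series contains an independent Gaussian white-noise component. We adopt this property, in a more general form, as the nonlinear counterpart of UPDC and call it a \emph{uniform noise floor}. If the underlying signal has physical dependence measure $O(j^{-\tau})$ in $\mathcal L^2$ for some $\tau>1$, then Theorem \ref{thm_main} gives
\begin{equation}\label{eq_intro}
I\big(x_1,\dots,x_s\,;\,x_{s+b+1},\dots,x_n \,\big|\, x_{s+1},\dots,x_{s+b}\big)\le Cb^{2-2\tau}
\end{equation}
for all $s$, $b$ and $n$, where $I$ is conditional mutual information. The bound covers every forecast origin and all horizons at once. It implies that the law of $(x_1,\dots,x_n)$ is within relative entropy $Cnb^{1-2\tau}$ of a nonlinear AR($b$) process with i.i.d.\ innovations. As soon as $b\gg n^{1/(2\tau-1)}$, the two processes can be coupled so that their entire paths are \emph{equal} with probability tending to one. The order $n^{(1+\epsilon)/\tau}$ used by \cite{DZ19} for linear approximation is more than enough for this. Under exponential dependence an order $O(\log n)$ suffices.

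The second contribution is to show that these results are sharp. Both exponents are attained by a stationary Gaussian series. In this sense nonlinearity and non-stationarity together cost only a constant factor. For $\tau<1$, the first half of the sample can improve the one-step forecast by a fixed amount. The remote past also matters for a bounded, one-dependent, locally stationary series that satisfies UPDC but has no noise floor. Even then, it helps only through forecasts that break down under arbitrarily small measurement error (Corollary \ref{cor_robust}).

The third contribution concerns locally stationary series. We show that a short nonlinear AR forecast, with the data generating mechanism frozen at the present time, is asymptotically optimal in the $o(1/n)$ sense of \cite{DZ19}. The competitors are now all measurable functions of the sample. We also construct a data-driven forecast that approaches the conditional mean given the entire past. It requires no smoothness of the signal in its innovations and no knowledge of the strength of dependence.

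The linear theory was developed further by \cite{DZ23} and \cite{KSR}. For nonlinear prediction, the closest general result known to us is that of \cite{SKLV}. It bounds the \emph{time-averaged} relative entropy error of the best order-$b$ Markov predictor by $I/b$, where $I$ is the information between past and future. It gives no bound at a specified time, and its order in $b$ does not improve with faster decay of dependence. The literature on filter stability gives rates for hidden Markov signals under global or local Doeblin conditions \citep{AZ,KV,DFMP}. The theorems of \cite{vH} and \cite{TvH} cover much more general ergodic signals, but give no rates. For finite alphabets, loss of memory is known for factors of Gibbs measures under supremum-norm bounds on the interaction \citep{KP}, and for noisy Gibbs distributions at high temperature or weak noise \citep{ZGa,ZGb}. \cite{PW} bound conditional information by percolation when each observation contracts information uniformly. None of these hypotheses follows from a bound on the physical dependence measure, which allows signals that are unbounded, non-Markov and not strongly mixing \citep{Andrews}. The sources of the ideas used in our proofs are given in Section \ref{sec_remarks}.

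Section \ref{sec_general} treats general non-stationary series and the optimality of the results. Section \ref{sec_local} treats forecasting of locally stationary series. All proofs are in the supplementary material that follows the references.

\section{Nonlinear AR approximations and PACF for general non-stationary time series}\label{sec_general}

For a sequence $\{z_i\}$ we write $z_{(s,t]}=(z_{s+1},\dots,z_t)$. Relative entropy is denoted by $\KL(\cdot\|\cdot)$ and the Euclidean norm by $|\cdot|$. All random variables take values in standard Borel spaces. Let $\eta_i$, $i\in\mathbb Z$, be i.i.d.\ and let $\F_i=(\dots,\eta_{i-1},\eta_i)$. The \emph{signal} is a square integrable sequence
\[
y_i=G_{i,n}(\F_i)\in\R^d,\qquad i=1,\dots,n,
\]
where the $G_{i,n}$ are arbitrary measurable functions.

\begin{assu}\label{assu_dep}
For a non-increasing sequence $\Delta(r)$ with $\sum_{r\ge1}\Delta(r)<\infty$,
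\[
\E\big|y_i-\E(y_i\mid\eta_{(i-r,i]})\big|^2\le\Delta(r),\qquad 1\le i\le n,\ r\ge1.
\]
\end{assu}

Let $\delta(j)$ be the physical dependence measure of \cite{Wu}, that is, the largest $\mathcal L^2$ change in any $y_i$ when $\eta_{i-j}$ is replaced by an independent copy. By orthogonality of martingale differences, the left side above is at most $\sum_{j\ge r}\delta(j)^2$. Thus $\delta(j)=O(j^{-\tau})$ with $\tau>1$, and exponential decay of $\delta(j)$, lead respectively to
\begin{align}
\Delta(r)&=\Delta_0\,r^{1-2\tau},\qquad \tau>1,\label{eq_poly}\\
\Delta(r)&=\Delta_0\,a^r,\qquad\quad\ \ 0<a<1.\label{eq_exp}
\end{align}

\begin{assu}[Uniform noise floor]\label{assu_unf}
Given $\{\eta_j\}$, the observations $x_1,\dots,x_n$ are independent, and $x_i$ has a positive density $q_i(\cdot|y_i)$ with respect to a $\sigma$-finite measure $dx$. For some $\kappa>0$ and all $i,y,y'$,
\begin{equation}\label{eq_unf}
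\log\int\frac{q_i(x|y)^2}{q_i(x|y')}\,dx\le\frac{|y-y'|^2}{\kappa}.
\end{equation}
\end{assu}

\begin{exam}
If $x_i=y_i+\sqrt\kappa Z_i$ with independent standard Gaussian vectors $Z_i$, then \eqref{eq_unf} holds with equality. By data processing it continues to hold after rounding, censoring, taking signs or adding further independent noise. It also holds for additive noise whose log-density is $\ell$-Lipschitz, such as Laplace, logistic or Student noise. Indeed, with $u=\ell|y-y'|$, the left side is at most $\min\{(e^u-1)^2,u\}\le3u^2$.
\end{exam}

\subsection{Nonlinear AR approximation for general non-stationary time series}

For given $\Delta$ and $\kappa$, define
\begin{equation}\label{eq_eps}
\eps(b)=\sup I\big(x_{(0,s]};x_{(s+b,n]}\mid x_{(s,s+b]}\big).
\end{equation}
The supremum is over all $n$ and $s$, all dimensions $d$, and all series satisfying Assumptions \ref{assu_dep} and \ref{assu_unf}. The quantity inside it is the expected relative entropy between the law of the future given the whole past and its law given the last $b$ observations. Our main result is the following.

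\begin{thm}[Nonlinear Baxter inequality]\label{thm_main}
Under Assumptions \ref{assu_dep} and \ref{assu_unf}:
\begin{enumerate}
\item[(i)] $\eps(b)\to0$ as $b\to\infty$;
\item[(ii)] if \eqref{eq_poly} holds, then $\eps(b)\le Cb^{2-2\tau}$;
\item[(iii)] if \eqref{eq_exp} holds, then $\eps(b)\le Ce^{-cb}$.
\end{enumerate}
The positive constants $C$ and $c$ depend only on $\Delta_0/\kappa$ and on $\tau$ or $a$.
\end{thm}

Let $\{x_i^*\}$ be the Markov chain of order $b$ whose transition law at time $i$ is that of $x_i$ given its $b$ predecessors, or given all its predecessors if $i\le b$. It can be written as a nonlinear AR($b$) process
\[
x_i^*=H_{i,n}(x^*_{i-1},\dots,x^*_{i-b},u_i)
\]
with i.i.d.\ uniform innovations $u_i$. By the chain rule, its law minimizes $\KL(\law(x)\|\cdot)$ over all Markov chains of order $b$.

\begin{thm}\label{thm_ar}
Under Assumptions \ref{assu_dep} and \ref{assu_unf}, for $b\ge2$ and $g=\lfloor b/2\rfloor$,
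\begin{equation}\label{eq_ar}
\KL_{n,b}:=\KL\big(\law(x_{(0,n]})\,\|\,\law(x^*_{(0,n]})\big)\le\frac ng\,\eps(g).
\end{equation}
This is at most $Cnb^{1-2\tau}$ under \eqref{eq_poly} and $Cne^{-cb}$ under \eqref{eq_exp}. The two series can be defined on one probability space so that
\[
\PP(x_i=x_i^*\text{ for all }i\le n)\ge1-(\KL_{n,b}/2)^{1/2}.
\]
\end{thm}

The next two corollaries concern the mean squared error (MSE). The second assumes neither a noise floor nor UPDC.

\begin{cor}\label{cor_mse}
Suppose Assumptions \ref{assu_dep} and \ref{assu_unf} hold, the $x_i$ are real, and $\max_i\E|x_i|^p\le\mathsf M$ for some $p>2$. Then for $b\le i<n$,
\[
\E\{x_{i+1}-\E(x_{i+1}|x_{(i-b,i]})\}^2\le\E\{x_{i+1}-\E(x_{i+1}|x_{(0,i]})\}^2+(2\mathsf M+4)\,\eps(b)^{1-2/p}.
\]
\end{cor}

\begin{cor}\label{cor_robust}
Let $\{y_i\}$ be real, satisfy Assumption \ref{assu_dep}, and have bounded $p$-th moments for some $p>2$. Fix $\kappa>0$ and let the $Z_j$ be independent standard Gaussian variables, independent of $\{y_i\}$. Then for $b\le i<n$ and every measurable $\psi$,
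\[
\E\{y_{i+1}-\E(y_{i+1}|y_{(i-b,i]})\}^2\le\E\{y_{i+1}-\psi(y_{(0,i]}+\sqrt\kappa Z_{(0,i]})\}^2+C\eps(b)^{1-2/p}.
\]
\end{cor}

\subsection{Nonlinear PACF for general non-stationary time series}

We use the informational correlation of \cite{Linfoot} to define a partial auto-correlation function (PACF) that detects nonlinear dependence.

\begin{defn}
The nonlinear PACF at time $i$ and lag $j<i$ is
\[
\rho_{i,j}=\big[1-\exp\{-2I(x_{i-j};x_i\mid x_{(i-j,i-1]})\}\big]^{1/2}.
\]
\end{defn}

For a scalar Gaussian series this is the absolute value of the usual PACF. In general it vanishes exactly under conditional independence. Two applications of the chain rule give
\begin{equation}\label{eq_chain}
I\big(x_{(0,s]};x_{(s+b,n]}\mid x_{(s,s+b]}\big)=-\frac12\sum_{k\le s}\ \sum_{i>s+b}\log(1-\rho_{i,i-k}^2).
\end{equation}
Hence the squared nonlinear PACF, summed over all pairs of times on opposite sides of a window of length $b$, is at most $2\eps(b)$.

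\subsection{Optimality of the rates and of the assumptions}

\begin{prop}\label{prop_sharp}
\begin{enumerate}
\item[(a)] For every $\tau>1$ and $\Delta_0,\kappa>0$, some stationary Gaussian series satisfies Assumptions \ref{assu_dep} and \ref{assu_unf} with \eqref{eq_poly} and has $\lim_n\KL_{n,b}/n\ge cb^{1-2\tau}$ for all $b$. Consequently $\eps(b)\asymp b^{2-2\tau}$.
\item[(b)] If $\Delta$ is non-increasing but not summable, then the supremum in \eqref{eq_eps} is at least $\frac12\log(1+1/\kappa)$ for every $b$.
\item[(c)] For $1/2<\tau<1$ there are Gaussian arrays, indexed by $n=4,8,16,\dots$, that satisfy Assumption \ref{assu_unf} and $\delta(j)\le Cj^{-\tau}$ and have the following property. For every $b<n/2$, the best forecast of $x_n$ from its $b$ predecessors has excess MSE at least $c>0$ over the best forecast from all its predecessors.
\item[(d)] Let $e_i\sim\mathcal N(0,1)$ and uniform signs $s_i$ all be independent, let $\Phi$ be the standard normal distribution function, and put
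\[
x_i=\Phi\big(e_i-2(i/n)e_{i-1}\big)+2s_i .
\]
This series is bounded, one-dependent and locally stationary, and its covariance matrix has all eigenvalues at least $4$. For all large $n$ and all $b\le n/4$, the best forecast of $x_{n+1}$ from $x_{(n-b,n]}$ has excess MSE at least $c>0$ over the best forecast from $x_{(0,n]}$.
\end{enumerate}
\end{prop}

Thus summability of $\Delta$ is necessary and sufficient for $\eps(b)\to0$. Part (d) shows that the hypotheses of the linear theory do not imply a nonlinear Baxter inequality.

\section{Globally optimal and adaptive nonlinear forecasting for locally stationary time series}\label{sec_local}

\begin{assu}\label{assu_local}
We have $y_i=G(i/n,\F_i)$ for $i\le n+1$, and $q_i=q$ depends on neither $i$ nor $n$. For each $t\in[0,2]$ the sequence $G(t,\F_i)$ satisfies Assumption \ref{assu_dep} with the same $\Delta$. Moreover,
\[
\|G(t,\F_0)-G(t',\F_0)\|_2\le\mathsf L|t-t'|.
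\]
\end{assu}

\subsection{Asymptotically optimal nonlinear forecast}

Let $\{x_i^\circ\}$ be the stationary series with signal $y_i^\circ=G(1,\F_i)$. Let $\pi_b(\cdot|z)$ be the law of $x^\circ_{b+1}$ given $x^\circ_{(0,b]}=z$. This kernel plays the role of the frozen coefficients $\phi_j(1)$ in the linear theory.

\begin{thm}\label{thm_local}
Under Assumptions \ref{assu_unf} and \ref{assu_local}, for $1\le b\le n$,
\[
\E\,\KL\big(\law(x_{n+1}|x_{(0,n]})\,\|\,\pi_b(\cdot|x_{(n-b,n]})\big)\le r_{n,b}:=\eps(b)+\frac{\mathsf L^2(b+1)^3}{\kappa n^2}.
\]
Suppose also that $x_{n+1}$ is real with $\E|x_{n+1}|^p\le\mathsf M$, $p>2$. Let $\widehat x^{\,b}_{n+1}$ be the mean under $\pi_b(\cdot|x_{(n-b,n]})$ of the variable clipped at $\pm r_{n,b}^{-1/p}$. Then
\[
\E(x_{n+1}-\widehat x^{\,b}_{n+1})^2\le\inf_\psi\E\{x_{n+1}-\psi(x_1,\dots,x_n)\}^2+(2\mathsf M+4)\,r_{n,b}^{1-2/p},
\]
where the infimum is over all measurable functions.
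\end{thm}

\begin{rem}
Under \eqref{eq_poly}, the choice $b\asymp n^{2/(2\tau+1)}$ gives $r_{n,b}=O(n^{-(4\tau-4)/(2\tau+1)})$. The excess MSE is then $o(1/n)$ if, for example, $\tau>5$ and $p\ge7$. Under \eqref{eq_exp}, a large multiple of $\log n$ for $b$ gives $r_{n,b}=O(n^{-2}\log^3n)$, and $p>4$ suffices.
\end{rem}

\subsection{Sieve estimation of the optimal forecast}

Let $d=1$, $x_i=y_i+\sqrt\kappa Z_i$ and $|G|\le\mathsf M$, with $\kappa$ and $\mathsf M$ known. Put
\[
N=\lfloor n^{1/2}\rfloor,\qquad K=\lceil n^{1/4}\rceil,\qquad b=\lfloor c_0\log n\rfloor.
\]
The sieve $\mathcal Q$ consists of the densities on $\R^{b+1}$ of the mixtures $K^{-1}\sum_{k=1}^K\mathcal N(z_k,\kappa I)$, where all coordinates of the $z_k$ lie in $K^{-1}\mathbb Z\cap[-\mathsf M,\mathsf M]$. For $g\in\mathcal Q$, let $g(\cdot|\cdot)$ be the conditional density of the last coordinate given the others. Define probability weights on $\mathcal Q$ and a predictive density by
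\[
w_k(g)\propto\prod_{i=n-k+1}^{n}g(x_i|x_{(i-b-1,i-1]}),\qquad
\widehat p=\frac1N\sum_{k=0}^{N-1}\sum_{g\in\mathcal Q}w_k(g)\,g(\cdot|x_{(n-b,n]}).
\]
The forecast $\widehat{\mathsf x}_{n+1}$ is the mean of $\widehat p$. It does not involve $G$, $\Delta$ or $\mathsf L$.

\begin{thm}\label{thm_adaptive}
There is $c_0=c_0(\mathsf M,\kappa)>0$ such that, uniformly over all such series satisfying Assumption \ref{assu_local} with given $\Delta$ and $\mathsf L$,
\[
\E(x_{n+1}-\widehat{\mathsf x}_{n+1})^2-\inf_\psi\E\{x_{n+1}-\psi(x_1,\dots,x_n)\}^2\to0 .
\]
The left side is $O((\log n)^{2-2\tau})$ under \eqref{eq_poly}, and $O(n^{-c})$ for some $c>0$ under \eqref{eq_exp}.
\end{thm}

\newpage
\begin{center}{\Large Supplementary material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

\section{A few further remarks}\label{sec_remarks}

The proof of Theorem \ref{thm_main} has two stages. The first works in total variation. Cutting all dependence across a given time costs a bounded amount of relative entropy. As a result, the likelihood of two adjacent blocks has a lower bound of product form. When two copies of the innovations are compared, each such lower bound cancels part of the conditional dependence. The second stage passes to relative entropy without losing the exponent. It uses the fact that information has to cross every cut of the window, including the weakest one.

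Several ingredients have classical sources. Bounded interaction across a cut is the mechanism of \cite{Ruelle}, although here it is bounded only in expectation. Cancellation by exchanging the tails of two paths goes back to \cite{KM}. Two-copy arguments for filters appear in \cite{KV} and \cite{DFMP}. Expanding long-range terms around a nearest-block model follows the tradition of \cite{CO}. The percolation picture of \cite{PW} suggested the exponents. The sieve forecast combines Maurey's sampling argument with the progressive mixture of \cite{YB}, averaged over starting times as in \cite{HJW}.

Three questions are not settled here. First, for the one-step information $I(x_{(0,i-b]};x_{i+1}|x_{(i-b,i]})$ we obtain the sharp order $b^{1-2\tau}$ on average over $i$, but only $b^{2-2\tau}$ for the maximum over $i$. Second, the dependence of the constants on $\kappa$ is not optimized. Third, the rates in Theorem \ref{thm_adaptive} are not claimed to be minimax, and its forecast is not computationally efficient.

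\section{Some auxiliary lemmas}

We use the chain rule, data processing and Pinsker's inequality freely. We also use the fact that replacing a conditional marginal by any other kernel in the definition of conditional information gives an upper bound. Finally, we use the entropy inequality and its standard consequence for an event $E$:
\begin{equation}\label{eq_dv}
\E_PY\le\KL(P\|Q)+\log\E_Qe^Y,\qquad P(E)\le\frac{\KL(P\|Q)+\log2}{\log(1/Q(E))}.
\end{equation}

Below, $du$, $dv$ and $dw$ are probability measures and $dx$ is $\sigma$-finite. An integral without indicated variables is over all of them. A \emph{kernel} is a positive function $A_x(u,v)$ with $\int A_x(u,v)\,dx=1$ for all $u,v$. It is the density of a triple $(X,U,V)$ in which $U$ and $V$ are independent. Kernels are composed by
\[
(AB)_{x,x'}(u,w)=\int A_x(u,v)B_{x'}(v,w)\,dv .
\]
A \emph{product function} is a non-negative function of the form $f_x(u)g_x(v)$. Writing a dot for an integrated argument, put
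\[
A^\circ_x(u,v)=\frac{A_x(u,\cdot)A_x(\cdot,v)}{A_x(\cdot,\cdot)},\qquad\beta(A)=\frac12\int|A-A^\circ|.
\]
Thus $A^\circ$ is the density that makes $U$ and $V$ independent given $X$ and preserves the laws of $(X,U)$ and $(X,V)$. If $W=\log(A/A^\circ)$ is evaluated at $(X,U,V)$, then
\begin{equation}\label{eq_W}
I(U;V|X)=\E W,\qquad\beta(A)=\E(1-e^{-W_+}).
\end{equation}
Replacing $V$ by a function of $V$ cannot increase $\beta$. Write $A^\circ=p(x,u)p(v|x)$ and change one factor at a time. This gives $\int|A^\circ-B^\circ|\le3\int|A-B|$, and hence
\begin{equation}\label{eq_pert}
|\beta(A)-\beta(B)|\le2\int|A-B|.
\end{equation}

Call a kernel $B$ \emph{$\theta$-good} if there are a product function $M\le B$ and a function $\varphi:[0,1]\to[0,\infty)$ such that
\[
1-zz'\le\varphi(z)\varphi(z')\quad\text{for all }z,z',\qquad\int B\,\varphi(M/B)\le\theta .
\]
Let $0<r<1$ and $\lambda=(1-r^2)^{1/2}$. Taking $\varphi=\lambda$ on $[r,1]$ and $\varphi=1/\lambda$ on $[0,r)$ shows that
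\begin{equation}\label{eq_crit}
\int B\,\mathbf 1(M<rB)\le p\quad\Longrightarrow\quad B\text{ is }\{(1-p)\lambda+p/\lambda\}\text{-good}.
\end{equation}

The first lemma is the cancellation argument.

\begin{lem}\label{lem_swap}
Let $B=B_1\cdots B_l$. Suppose that $B_k$ is $\theta$-good for all $k$ in a set $\K$ containing no two consecutive integers. Then $\beta(B)\le\theta^{|\K|}$.
\end{lem}

\begin{proof}
Fix $x$. Let $F$ be the sign of $B(u,v)B(u',v')-B(u,v')B(u',v)$, which is odd under the exchange of $v$ and $v'$. Integrating over $u,u',v,v'$, put
\[
\Psi(x)=\int F\,B(u,v)B(u',v')=\frac12\int|B(u,v)B(u',v')-B(u,v')B(u',v)|.
\]
With $Z=B(\cdot,\cdot)$ we have $\frac12\int|B-B^\circ|\,du\,dv\le\Psi/Z$ and $\Psi\le Z^2$. Therefore, for any kernel $B$,
\begin{equation}\label{eq_psi}
\beta(B)\le\int\Psi(x)^{1/2}\,dx .
\end{equation}

Write $\Psi$ as an integral over two paths $(z_0,\dots,z_l)$ and $(z_0',\dots,z_l')$. A prime on a function means evaluation on the second path. For $k\in\K$ let $R_k=M_k/B_k$, substitute
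\begin{equation}\label{eq_split}
B_kB_k'=M_kM_k'+B_kB_k'(1-R_kR_k'),
\end{equation}
and expand. In a term containing $M_kM_k'$, exchange $(z_k,\dots,z_l)$ with $(z_k',\dots,z_l')$. The factor $M_kM_k'$ is unchanged because $M_k$ is a product function. All other paired factors are unchanged as well, while $F$ changes sign. So every such term vanishes. The one remaining term gives
\[
\Psi(x)\le\Big(\int\prod_{k=1}^lB_k\prod_{k\in\K}\varphi_k(R_k)\,dz_0\cdots dz_l\Big)^2 .
\]
Insert this in \eqref{eq_psi} and integrate over $x$ first. Factors with $k\notin\K$ give $1$. The others give functions of disjoint pairs $(z_{k-1},z_k)$, each with mean at most $\theta$.
\end{proof}

The next lemma turns closeness to product functions on average into a pointwise lower bound.

\begin{lem}\label{lem_minor}
Let $A,B$ be kernels. Let $A^*,B^*$ be positive product functions with $\int A^*_x(u,v)\,dx\,du=\int B^*_{x'}(v,w)\,dx'\,dw=1$ for all $v$. Suppose that, for some $K\ge1$,
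\[
\int(A^*-KA)_+\le\gamma,\qquad\int(B^*-KB)_+\le\gamma .
\]
Then some product function $M$ satisfies $M\le K^2AB$, $M\le A^*B^*$ and $\int M\ge1-4\gamma$.
\end{lem}

\begin{proof}
Fix $(x,x')$ and write $A^*=a_1(u)a_2(v)$ and $B^*=b_1(v)b_2(w)$. The composition $A^*B^*$ is a product function, and its total integral is $1$. Let $f(u)$ and $g(w)$ be the averages over $v$ of $(1-KA/A^*)_+$ and $(1-KB/B^*)_+$ under the probability measure proportional to $a_2(v)b_1(v)\,dv$. Then
\[
K^2AB\ge A^*B^*(1-f-g)_+\ge A^*B^*(1-2f)_+(1-2g)_+=:M .
\]
This is a product function, and $0\le A^*B^*-M\le2A^*B^*(f+g)$. Finally,
\[
\int A^*B^*f=\int(A^*-KA)_+(u,v)\,B^*(v,w)\le\gamma,
\]
and the same holds for $g$.
\end{proof}

\begin{lem}\label{lem_good}
Let $A$ and $B$ be kernels.
\begin{enumerate}
\item[(i)] Suppose that $A^*$ and $B^*$ are kernels and also product functions. Suppose that $\KL(A\|A^*)$, $\KL(A^*\|A)$, $\KL(B\|B^*)$ and $\KL(B^*\|B)$ are at most $\Lambda$. Then $AB$ is $\theta$-good for some $\theta=\theta(\Lambda)\in(0,1)$.
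\item[(ii)] If $\beta(A),\beta(B)\le\gamma$ with $\gamma>0$, then $AB$ is $3(4\gamma)^{1/4}$-good.
\end{enumerate}
\end{lem}

\begin{proof}
(i) We have $\int A^*(\log(A^*/A))_+\le\Lambda+1$, and likewise for $B$. So Lemma \ref{lem_minor} applies for any $K>1$ with $\gamma=(\Lambda+1)/\log K$. Let $M_0=M/K^2\le AB$ and $r=1/(2K^3)$. The event $E=\{M_0<rAB\}$ is contained in
\[
\{M<A^*B^*/2\}\cup\{AB>KA^*B^*\}.
\]
By Markov's inequality, its probability under $A^*B^*$ is at most $8\gamma+1/K$. Since $\KL(AB\|A^*B^*)\le2\Lambda$, \eqref{eq_dv} shows that its probability under $AB$ is at most $1/4$ for a large $K=K(\Lambda)$. Now \eqref{eq_crit} gives $\theta=3\lambda/4+1/(4\lambda)$, which is less than $1$ because $1/3<\lambda<1$.

(ii) Every kernel is $1$-good, so assume $\gamma'=4\gamma<1$. Apply Lemma \ref{lem_minor} with $A^*=A^\circ$, $B^*=B^\circ$ and $K=1$. It gives $M\le AB$ with $\int(AB-M)\le\gamma'$. Use \eqref{eq_crit} with $r=1-\sqrt{\gamma'}$ and $p=\sqrt{\gamma'}$, noting that $\sqrt{\gamma'}\le\lambda^2\le2\sqrt{\gamma'}$.
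\end{proof}

The last lemma converts relative entropy into MSE.

\begin{lem}\label{lem_clip}
Let $\E|x|^p\le\mathsf M$ with $p>2$. Let $Q$ be a $\mathcal G$-measurable random law with $\E\,\KL(\law(x|\mathcal G)\|Q)\le r$. Let $\mu$ be the mean under $Q$ of the variable clipped at $\pm r^{-1/p}$. Then
\[
\E\{\E(x|\mathcal G)-\mu\}^2\le(2\mathsf M+4)\,r^{1-2/p}.
\]
\end{lem}

\begin{proof}
Let $T=r^{-1/p}$. Clipping changes $\E(x|\mathcal G)$ by at most $\E x^2\mathbf 1(|x|>T)\le\mathsf MT^{2-p}$ in mean square. By Pinsker's inequality, the two clipped means differ by at most $2T^2r$ in mean square. Combine these using $(u+v)^2\le2u^2+2v^2$.
\end{proof}

\section{Proof of main results}

\begin{proof}[Proof of Theorem \ref{thm_main}]
After rescaling the signal we may take $\kappa=1$. Put $\Lambda=\sum_{r\ge1}\Delta(r)$, and let $\E_s$ denote conditional expectation given $(\eta_j)_{j>s}$. Thus $\E|y_t-\E_sy_t|^2\le\Delta(t-s)$ for $t>s$. Two signals $y'$ and $y''$ define two joint laws $P'$ and $P''$ of the innovations and the observations on any set of times. By \eqref{eq_unf} and Jensen's inequality,
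\begin{equation}\label{eq_kl}
\KL(P'\|P'')\le\sum_t\E|y_t'-y_t''|^2 .
\end{equation}

\emph{Step 1: reduction to one window.} Shift time so that the conditioning window is $(0,b]$. Let $h=\lfloor b/2\rfloor$ and
\[
U=\F_0,\qquad V=\eta_{(h,b]},\qquad X=x_{(0,b]}.
\]
Let $X^-$ and $X^+$ be the observations before and after the window. Given $U$, $X^-$ is independent of $(X,X^+)$. Also, $(\eta_j)_{j>b}$ is independent of $(U,V,X)$. With $V^+=(\eta_j)_{j>h}$ we obtain
\begin{align}
I(X^-;X^+|X)\le I(U;X^+|X)&\le I(U;V|X)+I(U;X^+|X,V^+)\nonumber\\
&\le I(U;V|X)+\sum_{r>b/2}\Delta(r).\label{eq_reduce}
\end{align}
The last step compares the law of $X^+$ given all innovations with the law generated by the signal $\E_hy_t$, which is a function of $V^+$. Comparison with $\E_0y_t$ shows in the same way that $I(U;X,X^+)\le\Lambda$. Hence $\eps(b)\le\Lambda$, and we may assume that $b$ is large.

Let $P$ be the joint law of the innovations and $X$. Let $A$ be the kernel of $(X,U,V)$, and let $W$ be as in \eqref{eq_W}. Denote by $\beta_b$ the supremum of $\beta(A)$ over all series satisfying the assumptions.

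\emph{Step 2: blocks.} Let $1\le m\le h$ and $N=\lfloor h/m\rfloor$. Block $k$ is $((k-1)m,km]$ for $1\le k\le N$, and block $N+1$ is $(Nm,b]$. Let $\zeta_k$ collect the innovations in block $k$, and let $\zeta_0=U$. Note that $V$ is a function of $\zeta_{N+1}$. For $j\le k$ put
\[
A_{k|j}=\prod_{t\in\text{block }k}q_t\big(x_t\mid\E(y_t|\zeta_j,\dots,\zeta_k)\big),\qquad A_k=A_{k|k-1}.
\]
For $t$ in block $k$ let $\wt y_t=\E(y_t|\zeta_{k-1},\zeta_k)$. A tilde marks objects defined from this signal. Conditional expectations with respect to sets of independent coordinates commute, so $\wt y$ again satisfies Assumption \ref{assu_dep}. Moreover,
\begin{equation}\label{eq_trunc}
\KL(P\|\wt P)\le\sum_{t=1}^b\E|y_t-\wt y_t|^2\le b\Delta(m),\qquad\beta(\wt A)\le\beta(A_1\cdots A_{N+1}).
\end{equation}

The kernel $A_{k|k}$ does not depend on $\zeta_{k-1}$, so it is a product function. By \eqref{eq_kl}, the relative entropy between $A_k$ and $A_{k|k}$ is at most $\Lambda$ in both directions. Lemma \ref{lem_good}(i) shows that each $A_kA_{k+1}$ is $\theta$-good, with $\theta<1$ \emph{independent of $m$}. Group the kernels as $(A_1A_2)A_3(A_4A_5)A_6\cdots$. Lemma \ref{lem_swap}, \eqref{eq_pert}, \eqref{eq_trunc} and Pinsker's inequality give
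\begin{equation}\label{eq_crude}
\beta_b\le\theta^{\lfloor N/3\rfloor}+3\{b\Delta(m)\}^{1/2}.
\end{equation}

\emph{Step 3: information across a cut.} For $0\le s\le h$ let
\[
S_s=\sum_{s<t\le b}|y_t-\E_sy_t|^2,
\]
so that $\E S_s\le\Lambda$. We claim that
\begin{equation}\label{eq_cut}
\E\exp\{(W-S_s)/4\}\le1 .
\end{equation}
Let $Q$ be the law obtained by replacing $y_t$ with $\E_sy_t$ for $t>s$. Let $L=dQ/dP$, and let subscripts on $L$ denote conditional expectations under $P$. Under $Q$, the pairs $(U,x_{(0,s]})$ and $(V,x_{(s,b]})$ are independent. Hence $U$ and $V$ are independent given $X$ under $Q$, which means that
\[
e^W=\frac{L_{UX}L_{VX}}{L_XL_{UVX}}=L_{VX}\cdot\frac{L_{UX}}{L_X}\cdot\frac{L}{L_{UVX}}\cdot\frac1L .
\]
Each of the first three factors has mean $1$. By \eqref{eq_unf}, $\E(L^{-1}|\{\eta_j\})\le e^{S_s}$. H\"older's inequality with four factors proves \eqref{eq_cut}. The same inequality holds for $\wt W$ and $\wt S_s$ under $\wt P$.

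If $(k-1)m\le s<km$ with $k\le N$, then $\wt S_s$ is a function of $\zeta_{k-1},\zeta_k,\zeta_{k+1}$. So when $N\ge7$, the three families
\begin{equation}\label{eq_fam}
\{\wt S_s:(k-1)m\le s<km\},\qquad k=1,4,7,
\end{equation}
are independent.

\emph{Step 4: proof of (i).} Take $m=\lfloor h/7\rfloor$ and let $s$ range over $\{0,3m,6m\}$. We have $S_s\le2\wt S_s+2T_s$, where
\[
T_s=\sum_{s<t\le b}|(y_t-\wt y_t)-\E_s(y_t-\wt y_t)|^2,\qquad\E T_s\le b\Delta(m).
\]
Hence $W_+\le Y+2\sum_sT_s$, with $Y=2\min_s\wt S_s+\sum_s(W-S_s)_+$. Independence gives $\PP(\min_s\wt S_s>u)\le(\Lambda/u)^3$. Together with \eqref{eq_cut}, this gives $\E Y^2\le C$. Now use $w\le(1+w)(1-e^{-w})$ for $w\ge0$, the Cauchy--Schwarz inequality and \eqref{eq_W}:
\begin{equation}\label{eq_simple}
I(U;V|X)\le C\beta_b^{1/2}+6b\Delta(\lfloor h/7\rfloor).
\end{equation}
Since $\Delta$ is monotone and summable, $r\Delta(r)\to0$. In \eqref{eq_crude} take $m=\lfloor h/N_0\rfloor$, let $b\to\infty$, and then let $N_0\to\infty$. This shows that $\beta_b\to0$. Part (i) follows from \eqref{eq_reduce} and \eqref{eq_simple}.

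\emph{Step 5: proof of (ii).} Put $\alpha=2\tau-2$, so that $\Delta(r)=\Delta_0r^{-1-\alpha}$. Taking $m=\lceil b^{1-\alpha/(2+2\alpha)}\rceil$ in \eqref{eq_crude} gives the preliminary bound
\begin{equation}\label{eq_prelim}
\beta_b\le Cb^{-\alpha/4}.
\end{equation}

Now fix an integer $N_0\ge7$ with $\alpha\lfloor N_0/5\rfloor/16\ge1+2\alpha$, and take $m=\lfloor h/N_0\rfloor$. Then $N\ge N_0$, $m\asymp b$ and $\KL(P\|\wt P)\le Cb^{-\alpha}$. For $k<N$, the composition $A_kA_{k+1}$ is the kernel of Step 1 for the signal $\wt y$ and a window of length $2m$. So $\beta(A_kA_{k+1})\le\beta_{2m}$. By \eqref{eq_prelim} and Lemma \ref{lem_good}(ii), a composition of four consecutive kernels among $A_1,\dots,A_N$ is $Cm^{-\alpha/16}$-good. Separate such groups by single kernels and apply Lemma \ref{lem_swap}:
\begin{equation}\label{eq_boost}
\beta(\wt A)\le(Cm^{-\alpha/16})^{\lfloor N_0/5\rfloor}\le Cb^{-1-2\alpha}.
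\end{equation}

Next we show that some cut is weak. Let $\Gamma_k$ be the minimum of the family \eqref{eq_fam}, and put $K=8\Lambda+2$ and $\ell=\lfloor\sqrt m\rfloor$. We have $\wt S_s\le2S_s'+2S_s''$, where
\begin{align*}
S_s'&=\sum_{s<t\le s+\ell}|\E_{s-\ell}\wt y_t-\E_s\wt y_t|^2,\\
S_s''&=\sum_{s<t\le s+\ell}|\wt y_t-\E_{s-\ell}\wt y_t|^2+\sum_{s+\ell<t\le b}|\wt y_t-\E_s\wt y_t|^2 .
\end{align*}
Here $\E S_s'\le\Lambda$ and $\E S_s''\le C\ell^{-\alpha}$, and $S_s'$ depends only on $\eta_{(s-\ell,s+\ell]}$. Choose $\lceil m/(2\ell)\rceil$ points of $[(k-1)m,km)$ spaced $2\ell$ apart. The corresponding $S_s'$ are independent, and each exceeds $4\Lambda$ with probability at most $1/4$. By Hoeffding's inequality, the probability that at least half of them do so is at most $e^{-m/(16\ell)}$. By Markov's inequality, the probability that at least half of the $S_s''$ exceed $1$ is at most $C\ell^{-\alpha}$. Outside these two events some chosen point has $\wt S_s\le K$. Thus $\PP(\Gamma_k>K)\le Cm^{-\alpha/2}$.

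Put $S=(\min\{\Gamma_1,\Gamma_4,\Gamma_7\}-K)_+$. It is a function of the innovations, so it has the same law under $P$ and $\wt P$. By independence and $\E\Gamma_1\le\Lambda$,
\begin{equation}\label{eq_ES}
\E S=\int_K^\infty\prod_{k=1,4,7}\PP(\Gamma_k>u)\,du\le\Lambda(Cm^{-\alpha/2})^2\le Cb^{-\alpha}.
\end{equation}

Let $Y=(\wt W-S)_+/8$. We have $S\ge\min_s\wt S_s-K$, where the minimum is over at most $b$ points. Hence \eqref{eq_cut} gives $\wt\E e^{2Y}\le1+be^{K/4}$. Since $Y\le\wt W_+$, \eqref{eq_W} gives $\wt\E(1-e^{-Y})^2\le\beta(\wt A)$. By the Cauchy--Schwarz inequality and \eqref{eq_boost},
\begin{equation}\label{eq_eY}
\wt\E e^Y-1=\wt\E\,e^Y(1-e^{-Y})\le\{Cb\,\beta(\wt A)\}^{1/2}\le Cb^{-\alpha}.
\end{equation}
Finally, replace the conditional marginals of $U$ and $V$ given $X$ by those under $\wt P$, and use \eqref{eq_dv}:
\begin{align*}
I(U;V|X)&\le\E_P\log\frac{p(U,V|X)}{\wt p(U|X)\,\wt p(V|X)}\le\KL(P\|\wt P)+\E_P\wt W_+\\
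&\le\KL(P\|\wt P)+\E S+8\,\E_PY\le9\,\KL(P\|\wt P)+\E S+8\log\wt\E e^Y .
\end{align*}
By \eqref{eq_ES} and \eqref{eq_eY} this is at most $Cb^{-\alpha}$. With \eqref{eq_reduce}, it proves (ii).

\emph{Step 6: proof of (iii).} By \eqref{eq_reduce} and \eqref{eq_simple}, it suffices to show that $\beta_b\le Ce^{-cb}$. We take $m$ to be a large constant and keep the long-range terms. For $i\le j<k$ let $L_{j,k|i}=\prod_{l=j+1}^kA_{l|i}$, a pointwise product. For $i<j<k$ let $d_{i,j,k}=L_{j,k|i}-L_{j,k|i+1}$. Then
\begin{equation}\label{eq_tele}
L_{j,k|0}=L_{j,k|j}+\sum_{0\le i<j}d_{i,j,k}.
\end{equation}

Expand the true likelihood $L_{0,N+1|0}$ from right to left as follows. Declare $N+1$ a \emph{node}. At a node $k\ge1$, apply \eqref{eq_tele} to $L_{k-1,k|0}$. Whenever \eqref{eq_tele} has been applied to some $L_{j,k|0}$, choose one of its terms. If the choice is $L_{j,k|j}$, declare $j$ a node. If it is $d_{i,j,k}$, apply \eqref{eq_tele} next to $L_{i,j|0}$. The procedure ends at the node $0$ and gives
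\[
L_{0,N+1|0}=\sum_\omega L_\omega,
\]
where $\omega$ runs over the possible histories of choices. Let $\mathcal B(\omega)\subset\{1,\dots,N\}$ be the set of indices that are not nodes. The construction has the following properties.
\begin{itemize}
\item Each block of observations occurs in exactly one factor of $L_\omega$.
\item The factors between consecutive nodes $k'<k$ involve only $\zeta_{k'},\dots,\zeta_k$. If $k'=k-1$, the only such factor is $A_k$. Histories can be cut and joined at common nodes.
\item The sum of $j-i$ over the factors $d_{i,j,k}$ of $L_\omega$ is $|\mathcal B(\omega)|$.
\item A history is determined by $\mathcal B(\omega)$ and its subset of middle indices $j$ of the factors $d_{i,j,k}$. So at most $2^{|\mathcal B|}$ histories have a given set $\mathcal B$.
\end{itemize}

Let $w_{i,j,k}=\int|d_{i,j,k}|\,dx\le2$, which is a function of $\zeta_i,\dots,\zeta_k$. By Pinsker's inequality and \eqref{eq_unf},
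\[
\E w_{i,j,k}^3\le2\,\E w_{i,j,k}^2\le4\sum_{t>jm}\Delta(t-im)\le\nu^{6(j-i)},\qquad\nu:=(C_1a^m)^{1/6},
\]
where $C_1\ge1$ does not depend on $m$. If $d_{i',j',k'}$ is the next such factor after $d_{i,j,k}$, then $k'\le j$ and $j'\le i$. Factors at least three steps apart therefore involve disjoint sets of the $\zeta_l$. Split the factors into three classes according to their position modulo $3$. H\"older's inequality gives
\begin{equation}\label{eq_w}
\E\prod_{d_{i,j,k}\text{ in }L_\omega}w_{i,j,k}\le\nu^{2|\mathcal B(\omega)|}.
\end{equation}

Apply \eqref{eq_psi} to the kernel of $(X,\zeta_0,\zeta_{N+1})$, and expand both copies of the likelihood in $\Psi$. For a pair $(\omega,\omega')$, let $\K$ be the set of positive multiples $k$ of $5$ such that $k-2,\dots,k+2$ are nodes of both histories. Then
\[
|\K|\ge N/5-1-|\mathcal B(\omega)|-|\mathcal B(\omega')|.
\]
For $k\in\K$, integrate out $\zeta_k$ in each copy. This produces the $\theta$-good kernel $A_kA_{k+1}$ in the variables $(\zeta_{k-1},\zeta_{k+1})$. Split each of these pairs of kernels as in \eqref{eq_split}.

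Fix $\K$ and a non-empty subset of $\K$ at which the product term is chosen, and let $k$ be the smallest element of that subset. Exchange between the two copies both the variables $\zeta_{k+1},\dots,\zeta_{N+1}$ and the parts of the histories to the right of the node $k+1$. This is an involution. It preserves $\mathcal B(\omega)\cup\mathcal B(\omega')$, and hence $\K$. It also preserves the product of all the factors, and it reverses the sign of $F$. These terms therefore sum to zero. What remains gives $\Psi\le\sum_{\omega,\omega'}Z_{\omega,\K}Z_{\omega',\K}$, where
\[
Z_{\omega,\K}(x)=\int|L_\omega|\prod_{k\in\K}\varphi_k(R_k)\,d\zeta_0\cdots d\zeta_{N+1}.
\]
For $k\in\K$, no factor $w_{i,j,l}$ involves $\zeta_{k-1}$, $\zeta_k$ or $\zeta_{k+1}$. Integrating over $x$ and using \eqref{eq_w}, we get $\int Z_{\omega,\K}\,dx\le\theta^{|\K|}\nu^{2|\mathcal B(\omega)|}$. By subadditivity of the square root and the Cauchy--Schwarz inequality,
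\[
\beta_b\le\sum_{\omega,\omega'}\theta^{|\K|}\nu^{|\mathcal B(\omega)|+|\mathcal B(\omega')|}\le\theta^{N/5-1}(1+2\nu/\theta)^{2N}.
\]
Since $\theta$ does not depend on $m$, we can fix $m$ so large that $(1+2\nu/\theta)^2\le\theta^{-1/10}$. Then $\beta_b\le\theta^{N/10-1}\le Ce^{-cb}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_ar}]
By the chain rule,
\[
\KL_{n,b}=\sum_{i>b+1}I(x_{(0,i-b-1]};x_i\mid x_{(i-b-1,i-1]})=-\frac12\sum_{i-k>b}\log(1-\rho^2_{i,i-k}).
\]
Given $k$ and $i$ with $i-k>b$, let $s$ be the smallest multiple of $g$ with $s\ge k$. Then $s+g<k+2g<i$. So the pair $(k,i)$ occurs in \eqref{eq_chain} for the window $(s,s+g]$. There are at most $n/g$ such windows, and each contributes at most $\eps(g)$. This proves \eqref{eq_ar}. The last assertion follows from Pinsker's inequality and a maximal coupling.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor_mse} and \ref{cor_robust}]
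Apply Lemma \ref{lem_clip} with $\mathcal G=\sigma(x_{(0,i]})$, $Q=\law(x_{i+1}|x_{(i-b,i]})$ and $r=\eps(b)$. The resulting $\mu$ is a function of $x_{(i-b,i]}$, and the conditional mean given $x_{(i-b,i]}$ does at least as well. This proves Corollary \ref{cor_mse}.

For Corollary \ref{cor_robust}, apply this result to $x_j=y_j+\sqrt\kappa Z_j$. The MSE of any forecast for $x_{i+1}$ exceeds its MSE for $y_{i+1}$ by exactly $\kappa$. Also, $y_{(i-b,i]}$ predicts $y_{i+1}$ at least as well as its noisy version does.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_sharp}]
In (a)--(c) the $\eta_i$ are standard Gaussian and $x_i=y_i+\sqrt\kappa Z_i$.

(a) By scaling take $\kappa=1$. Let $y_i=\eta_i+\vartheta\sum_{j\ge1}j^{-\tau}\eta_{i-j}$, which satisfies \eqref{eq_poly} for small $\vartheta>0$. With $\chi(\omega)=\sum_{j\ge1}j^{-\tau}e^{\mathrm ij\omega}$, the spectral density of $x$ with respect to $d\omega/2\pi$ is $f=1+|1+\vartheta\chi|^2$. The Fourier series with $\sum_j|c_j|+\sup_j|j|^\tau|c_j|<\infty$ form a Banach algebra under an equivalent norm. In this algebra,
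\[
\log f=\log2+\vartheta(\chi+\bar\chi)/2+O(\vartheta^2).
\]
Let $[\cdot]_+$ keep the positive frequencies. The AR($\infty$) coefficients satisfy
\[
1-\sum_{j\ge1}\phi_je^{\mathrm ij\omega}=\exp(-[\log f]_+)=1-\vartheta\chi/2+O(\vartheta^2).
\]
So $\phi_j\ge\vartheta j^{-\tau}/4$ for all $j$ when $\vartheta$ is small. Let $\sigma_b^2$ be the prediction variance from $b$ lags. Since $f\ge1$,
\[
\sigma_b^2-\sigma_\infty^2\ge\sum_{j>b}\phi_j^2\ge cb^{1-2\tau}.
\]
Hence $\lim_n\KL_{n,b}/n=\frac12\log(\sigma_b^2/\sigma_\infty^2)\ge cb^{1-2\tau}$. Using \eqref{eq_ar} with order $2b$ gives $\eps(b)\ge cb^{2-2\tau}$.

(b) Let $y_1=\eta_1$, let $y_i=0$ for $2\le i\le b+1$, and let $y_i=\Delta(i)^{1/2}\eta_1$ for $i>b+1$. The inequality in Assumption \ref{assu_dep} holds because $\Delta$ is non-increasing. The observations $x_{(1,b+1]}$ are pure noise, and $\Var(\eta_1|x_{(b+1,n]})\to0$ as $n\to\infty$. So the conditional information with $s=1$ tends to $I(x_1;\eta_1)=\frac12\log(1+1/\kappa)$.

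(c) Let $n=2^{J+1}$ and $B_k=\{i:2^k\le n-i<2^{k+1}\}$. For $0\le k\le J$ put $\xi_k=2^{-(k+1)/2}\sum_{i\in B_{k+1}}\eta_i$. These are independent standard Gaussian variables. Put $\xi_{J+1}=0$. Fix $1<\vartheta<2^{1-\tau}$ and a large constant $R$, and define
\[
y_n=\xi_0,\qquad y_i=R\,2^{k(1/2-\tau)}(\xi_k-\vartheta\xi_{k+1})\quad(i\in B_k,\ 0\le k\le J).
\]
For $i\in B_k$, the coefficients of $y_i$ are $O(2^{-k\tau})$ and occur at lags between $1$ and $2^{k+3}$. Hence $\delta(j)\le Cj^{-\tau}$.

The average of $x_i$ over $B_k$ reveals $\xi_k-\vartheta\xi_{k+1}$ with an independent error of variance $\kappa R^{-2}2^{-k(2-2\tau)}$. Since $\xi_0=\sum_{k=0}^J\vartheta^k(\xi_k-\vartheta\xi_{k+1})$,
\[
\Var(\xi_0|x_{(0,n-1]})\le\kappa R^{-2}\sum_{k\ge0}(\vartheta2^{\tau-1})^{2k}.
\]
On the other hand, the last $b<n/2$ predecessors of $x_n$ lie in $B_0,\dots,B_{J-1}$. They are independent of $\sum_{k=0}^J\vartheta^{-k}\xi_k$. Given them, the variance of $\xi_0$ is therefore at least $(\sum_{k\ge0}\vartheta^{-2k})^{-1}=1-\vartheta^{-2}$. A large $R$ gives the claim.

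(d) The independent term $2s_i$ gives the eigenvalue bound. Put $\vartheta_i=2i/n$ and $w_i=e_i-\vartheta_ie_{i-1}$. Observing $x_i$ is equivalent to observing $(w_i,s_i)$. The conditional mean of $x_{n+1}$ given all variables up to time $n$ is
\[
\mu_n=\Phi(-\vartheta_{n+1}e_n/\sqrt2).
\]
So the excess MSE equals $\E\Var(\mu_n|w_{(n-b,n]})-\E\Var(\mu_n|w_{(0,n]})$.

Iterating $e_i=w_i+\vartheta_ie_{i-1}$ gives $\Var(e_n|w_{(0,n]})\le(2^nn!/n^n)^2\to0$. As $\Phi$ is Lipschitz, the second term tends to zero. For the first term, let $v_n=1$ and $v_{i-1}=v_i/\vartheta_i$. Then $\sum_{i=n-b}^nv_ie_i$ is independent of $w_{(n-b,n]}$, and $\vartheta_i\ge3/2$ for $i>n-b$. Given $w_{(n-b,n]}$, the variable $e_n$ is thus Gaussian with variance between $1/\sum_iv_i^2\ge5/9$ and $1$. Its conditional mean lies in $[-2,2]$ with probability at least $3/4$. On this event $\Var(\mu_n|w_{(n-b,n]})$ is bounded below, by continuity and compactness.
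\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_local}]
The expected relative entropy equals
\[
I(x_{(0,n-b]};x_{n+1}|x_{(n-b,n]})+\E\,\KL\big(\law(x_{n+1}|x_{(n-b,n]})\,\|\,\pi_b(\cdot|x_{(n-b,n]})\big).
\]
The first term is at most $\eps(b)$. By the chain rule, the second is at most the relative entropy between the laws of $x_{(n-b,n+1]}$ and $x^\circ_{(n-b,n+1]}$. By \eqref{eq_unf}, this is at most
\[
\kappa^{-1}\sum_{i=n-b+1}^{n+1}\E|y_i-y_i^\circ|^2\le\frac{\mathsf L^2(b+1)^3}{\kappa n^2}.
\]
The MSE bound follows from Lemma \ref{lem_clip}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_adaptive}]
We first approximate the density $p$ of $x^\circ_{(0,b+1]}$. For $z\in[-\mathsf M,\mathsf M]^{b+1}$ let $q_z$ be the density of $\mathcal N(z,\kappa I)$, and let $\underline q=\inf_zq_z$. Draw $K$ independent copies of $y^\circ_{(0,b+1]}$ and round their coordinates towards zero to the grid. Let $g\in\mathcal Q$ be the resulting random mixture. Bound relative entropy by the $\chi^2$ divergence, and split the error into variance and rounding bias:
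\[
\E\,\KL(p\|g)\le\int\frac{\E(p-g)^2}{\underline q}
\le\int\frac{K^{-1}\sup_zq_z^2+(b+1)K^{-2}\sup_z|\nabla_zq_z|^2}{\underline q}\le\frac{C_0^{b+1}}K .
\]
Here $C_0=C_0(\mathsf M,\kappa)>1$, because the integrals are bounded by sums of products of finite one-dimensional Gaussian integrals. With $c_0=1/(8\log C_0)$, some $g^*\in\mathcal Q$ has $\KL(p\|g^*)\le C_0n^{-1/8}$.

Next apply the procedure to the stationary series $x^\circ$. Let $\widehat p_k$ be the $k$-th term in the average defining $\widehat p$. By Jensen's inequality,
\[
\E\log\frac{g^*(x^\circ_{n+1}|x^\circ_{(n-b,n]})}{\widehat p(x^\circ_{n+1})}
\le\frac1N\sum_{k=0}^{N-1}\E\log\frac{g^*(x^\circ_{n+1}|x^\circ_{(n-b,n]})}{\widehat p_k(x^\circ_{n+1})}\le\frac{\log|\mathcal Q|}N .
\]
For the last inequality, use stationarity to shift the $N$ terms to a common starting time. The shifted $\widehat p_k$ are the successive predictive densities of the uniform mixture over $\mathcal Q$. Their product is therefore at least $|\mathcal Q|^{-1}$ times the product for $g^*$. Also $\log|\mathcal Q|=O(n^{1/4}\log^2n)$.

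The procedure uses only the last $T=N+b$ observations. By Theorem \ref{thm_main} and the chain rule,
\begin{equation}\label{eq_frozen}
\E\,\KL\big(\law(x^\circ_{n+1}|x^\circ_{(n-T,n]})\,\|\,\widehat p\big)\le\eps(b)+\KL(p\|g^*)+\frac{\log|\mathcal Q|}{N}\le\eps(b)+Cn^{-1/8}.
\end{equation}
Let $Q$ be any mixture of the laws $\mathcal N(z,\kappa)$ with $|z|\le\mathsf M$. Hoeffding's lemma and \eqref{eq_dv} give, for every law $P$,
\begin{equation}\label{eq_T1}
\Big(\int x\,dP-\int x\,dQ\Big)^2\le2(\kappa+\mathsf M^2)\,\KL(P\|Q).
\end{equation}
By \eqref{eq_frozen} and \eqref{eq_T1}, for the stationary series the procedure has MSE within $C(\eps(b)+n^{-1/8})$ of the best forecast based on the last $T$ observations.

It remains to return to the actual series. Excess MSEs for $x_{n+1}$ and for $y_{n+1}$ are equal. By \eqref{eq_unf} and Pinsker's inequality, the laws of $(\{\eta_j\},x_{(n-T,n]})$ and $(\{\eta_j\},x^\circ_{(n-T,n]})$ differ by $O(T^{3/2}/n)=O(n^{-1/4})$ in total variation. Moreover, $\|y_{n+1}-y^\circ_{n+1}\|_2\le\mathsf L/n$. So the MSE for the signal of any $[-\mathsf M,\mathsf M]$-valued function of the last $T$ observations changes by $O(n^{-1/4})$, uniformly in the function. This applies both to our forecast and to the best forecasts from $T$ observations. Finally, by \eqref{eq_T1}, the best forecast from the last $T$ observations is within $C\eps(T)$ of the best forecast from all of them. The total excess MSE is at most
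\[
C\{\eps(b)+\eps(T)+n^{-1/8}\},
\]
and Theorem \ref{thm_main} gives the three assertions.
\end{proof}

\end{document}
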